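# Escape to Infinity and One-Sided Shadowing in Cooperative Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Robbins–Monro algorithm with step size $1/n$ stays bounded when its mean field is cooperative and dissipative. It need not. For every $\beta\in(0,1)$ we construct a bounded, Lipschitz, real analytic, cooperative and irreducible vector field on $\mathbb R^6$, whose Jacobian has modulus of continuity $O(|\log r|^{-\beta})$. It has a globally asymptotically stable equilibrium, yet the algorithm with standard Gaussian noise tends to infinity with positive probability. Thus a convergence theorem of Benaïm and Faure, as stated in their 2010 preprint, needs a further hypothesis. Conversely, if the modulus is $O(|\log r|^{-3d-6})$ in dimension $d$, every path that solves a Lipschitz cooperative system up to exponentially small errors is asymptotically enclosed between two orbits. This gives almost sure boundedness of the algorithm when, in addition, the field is dissipative and $\limsup_{\|x\|\to\infty}\|F(x)\|/\|x\|<1$.

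**MSC2020 Subject classification:** 62L20, 37C65, 37C50, 34C12.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R^d$ be a $C^1$ vector field, and let $(x_n)_n$ be defined on a filtered probability space by

$$x_{n+1}-x_n=\frac1{n+1}\big(F(x_n)+U_{n+1}\big).\tag{1}$$

**Hypothesis 1.1.**

- (i) $(U_n)_n$ is a martingale difference sequence with $\sup_n\mathbb E\|U_n\|^2<\infty$.
- (ii) $L:=\sup_x\|DF(x)\|<\infty$.

The ODE method relates this algorithm to the flow $\Phi$ of

$$\dot x=F(x).\tag{2}$$

The limit set of a *bounded* sample path is almost surely internally chain transitive for $\Phi$ (see [1], [4]). When $F$ is cooperative and irreducible in the sense of [9], such sets are severely restricted, and this was applied to stochastic approximation in [2].

Benaïm and Faure [3] combined these restrictions with a non convergence theorem for normally hyperbolic repulsive sets (see [12] for later results of that type). Their Theorem 4.4 and Corollary 4.6 concern a cooperative, irreducible and dissipative field and a nondegenerate noise. They assert that the limit set of (1) is almost surely an ordered arc of equilibria, and that $(x_n)_n$ converges if $F$ is real analytic. All our references to [3] are to the preprint of January 2010. Its proof uses boundedness of the sample paths, while its statement assumes only dissipativity of the flow.

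Whether dissipativity gives boundedness is not settled by the usual tools.

- (a) The stability criterion of Borkar and Meyn [6] requires the field $\lim_{c\to\infty}F(cx)/c$ to be stable. That of Vidyasagar [16] requires a Lyapunov function of quadratic growth, obtained there from global exponential stability. Dissipativity provides neither.
- (b) Globally asymptotically stable systems can be destabilized by integrable inputs [13], and even by exponentially decaying ones [15]. In those examples the input is chosen to suit the system, and no cooperativity is imposed.
- (c) A globally asymptotically stable monotone system has max-separable Lyapunov functions on compact sets, but may have none on the whole state space [7].
- (d) The shadowing theorems of [10] and [4] require the errors to decay faster than the flow contracts.

We show that the answer depends on the modulus of continuity of $DF$, and that it changes on the logarithmic scale.

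In section 3 we construct, for each $\beta\in(0,1)$, a real analytic field on $\mathbb R^6$ that meets all the assumptions of [3, Corollary 4.6] and whose Jacobian has modulus $O(|\log r|^{-\beta})$. Its global attractor is a single point. With standard Gaussian noise, and from every initial condition, $\|x_n\|\to\infty$ with positive probability (Theorem 3.4). So that corollary is false as stated.

In section 4 we show that no bounded example of this kind has modulus $O(|\log r|^{-3d-6})$. In particular none has a uniformly Hölder Jacobian. The reason is a one-sided shadowing property of cooperative systems (Theorem 4.5), which needs no irreducibility, hyperbolicity or compactness. For dissipative fields with this modulus, it supplies the missing boundedness for the diffusions of [3, Corollary 4.5], and for (1) under a growth condition on $F$ (Corollary 4.6).

We do not determine the critical exponent between $1$ and $3d+6$, nor the least dimension in which escape can occur.

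## 2 Background, Notation and Hypotheses

We write $\|\cdot\|$ for the supremum norm and the associated operator norm, and $|\cdot|$ for the $\ell^1$ norm. The rows of the Jacobian thus satisfy $|DF_i|\le L$. Inequalities between vectors, maxima, and positive and negative parts are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. The letters $c,C$ denote positive constants that may change from line to line.

The field $F$ is *cooperative* if $\partial_jF_i\ge0$ for $i\ne j$. In that case

$$x\le x'\ \Longrightarrow\ D_i(x,x'):=F_i(x')-F_i(x)+L(x_i'-x_i)\ge0.\tag{3}$$

The comparison principle also holds (see [11]): if $Y$ is locally Lipschitz and $\dot Y\le F(Y)$ almost everywhere on $[t_0,\infty)$, then $Y(t)\le\Phi_{t-t_0}(Y(t_0))$.

The field is *irreducible* if every matrix $DF(x)$ is irreducible, and *dissipative* if $\Phi$ has a compact global attractor. Set

$$\varpi(r)=\sup\{\|DF(x)-DF(x')\|:\|x-x'\|\le r\}.$$

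**Hypothesis $(H_\beta)$.** $DF$ is bounded and $\varpi(r)=O(|\log r|^{-\beta})$ as $r\to0$.

**Definition 2.1.** A continuous map $X:\mathbb R_+\to\mathbb R^d$ is an *exponential pseudo solution* if, for some $p\in\mathbb R^d$ and $c>0$,

$$X(t)=p+\int_0^tF(X(s))\,ds+O(e^{-ct}).$$

**Example 2.2 (Diffusion processes).** Let $dX=F(X)\,dt+\sqrt{\gamma(t)}\,dB_t$, where $\gamma$ is deterministic and $\gamma(t)=O(e^{-ct})$. By Doob's inequality and the Borel–Cantelli lemma, $\int_t^\infty\sqrt\gamma\,dB$ decays exponentially. Hence $X$ is almost surely an exponential pseudo solution.

**Example 2.3 (Robbins–Monro algorithms).** Set $\tau_n=\sum_{k\le n}1/k$ and $M_n=\sum_{k>n}U_k/k$. Doob's inequality gives

$$\mathbb P\Big(\sup_{n\ge2^j}\|M_n\|>2^{-(j+1)/3}\Big)\le C2^{-j/3}.$$

So the increasing events

$$E_N=\{\|M_n\|\le n^{-1/3}\text{ for all }n\ge N\}$$

have probability tending to one. Let $X$ be the piecewise affine path with $X(\tau_n)=x_n+M_n$. For $\tau_n<t<\tau_{n+1}$,

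$$\dot X(t)=F(x_n),\qquad \|X(t)-x_n\|\le\|M_n\|+\frac{\|F(x_n)\|}{n+1}.\tag{4}$$

Suppose that

$$\limsup_{\|x\|\to\infty}\frac{\|F(x)\|}{\|x\|}<\ell<1.\tag{5}$$

On $E_N$ we have, for $n\ge N$,

$$\|X(\tau_{n+1})\|\le\Big(1+\frac\ell{n+1}\Big)\|X(\tau_n)\|+\frac C{n+1},$$

whence $\|x_n\|=O(n^\ell)$. By (4), $\dot X-F(X)=O(n^{-1/3}+n^{\ell-1})$. Since $\tau_n=\log n+O(1)$, the path $X$ is almost surely an exponential pseudo solution.

## 3 Escape from a globally stable equilibrium

Fix $\beta\in(0,1)$. For $t\ge1$ let

$$\Lambda(t)=t\,\big(\cos(5\log t)-2\big),\qquad b(t)=\Lambda'(t),\qquad a(t)=tb'(t)+2b(t).$$

Then $-3t\le\Lambda(t)\le-t$ and $|b|\le8$. The functions $a(t)$ and $ta'(t)$ are bounded.

Here is the idea. Every solution of $\dot y=b(t)y$ is $O(e^{-t})$. The noise in (1), however, keeps $y$ from falling to the level $e^{-3t}$, and the expansion that follows carries it back to order one. We let these bursts refill a reserve $z$, which keeps a clock $\xi\approx t$ running. Without noise the bursts cease, the reserve runs out and the clock turns back.

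To make the system autonomous and cooperative we use a second, decreasing clock $u\approx1/t$, and two variables $v_\pm\approx\pm b(t)$. Producing oscillations from an increasing and a decreasing input is an idea of Sontag and Wang [14]. The sensitivity to noise of a slow passage from contraction to expansion is known from the theory of dynamic bifurcations (see [5]).

### 3.1 The vector field

The product $vy$ is not monotone in $v$, so we need a substitute. Let $r(s)=\exp(-|s|^{-1/\beta})$, with $r(0)=0$, and set

$$m(s,y)=\int_0^s\sqrt{y^2+r(\sigma)^2}\,d\sigma,\qquad Q(v_+,v_-,y)=\frac{v_+-v_-}2\,y+m\Big(\frac{v_++v_-}2,y\Big).$$

**Lemma 3.1.** The function $Q$ is $C^1$ and nondecreasing in $v_+$ and $v_-$. On bounded sets, $DQ$ has modulus of continuity $O(|\log h|^{-\beta})$ as $h\to0$. For $v\in\mathbb R$ and $e\ge0$:

- (i) if $v_\pm\le\pm v+e$ and $y\ge0$, then $Q\le vy+e(y+r(e))$;
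- (ii) if $|v_\pm\mp v|\le e$, then $Q\ge vy-e(|y|+r(e))$.

**Proof.** Monotonicity follows from $\partial_sm\ge|y|$. It reduces (i) and (ii) to the bound $|m(\pm e,y)|\le e(|y|+r(e))$.

The derivative $\partial_sm$ is Lipschitz, and

$$\partial_ym(s,y)=\int_0^s\frac{y}{\sqrt{y^2+r(\sigma)^2}}\,d\sigma$$

is Lipschitz in $s$. If $y$ changes by $h\in(0,1/2)$, the integrand changes by at most $\min(2,h/r(\sigma))$. Splitting the integral where $r(\sigma)=\sqrt h$, we find that $\partial_ym$ changes by at most $2(\tfrac12|\log h|)^{-\beta}+|s|\sqrt h$. ∎

Choose four smooth functions on $\mathbb R$ as follows.

- $\lambda=0$ on $(-\infty,0]$, $\lambda=1$ on $[1,\infty)$, $\lambda'>0$ on $(0,1)$, and $\lambda(1/2)=1/2$.
- $\chi$ is odd, $0\le\chi'\le1$, $\chi'$ has compact support, and $\chi(q)=q$ on $[-10,10]$.
- $f(u)=-u^2$ on $[-1,1]$, $f>0$ on $(-\infty,-3)$, $f<0$ on $(-3,\infty)\setminus\{0\}$, $f'(-3)<0$, and $f'$ has compact support.
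- $g$ is nonincreasing, $g=1$ on $(-\infty,1]$, and $g(\xi)=1/(\xi\log\xi)$ on $[3,\infty)$.

Write $x=(u,\xi,z,v_+,v_-,y)\in\mathbb R^6$. For $\xi\ge3$ put

$$H_{v_\pm}(x)=\frac{\pm a(\xi)-2\chi(v_\pm)}{\xi}+K_0\Big(\chi(u)-\frac1\xi\Big),\qquad H_y(x)=Q\big(\chi(v_+),\chi(v_-),\chi(y)\big).$$

We take $K_0>0$ so large that $H_{v_\pm}$ is nondecreasing in $\xi$. We then take $K\ge100$ such that $|10\chi(q)+H_q|\le K$ for each of the coordinates $q=v_+,v_-,y$. Define a vector field $G$ by

$$\begin{aligned}
G_u&=f(u),\\
G_\xi&=1-2\lambda(\xi)+2\lambda(u+2)\lambda(z),\\
G_z&=\lambda(y-1)-g(\xi)+2\lambda(-z),\\
G_q&=-10K\chi(q/K)-K+\lambda(\xi-3)\big(K+10\chi(q)+H_q\big),\qquad q=v_+,v_-,y.
\end{aligned}$$

The last product is read as zero for $\xi\le3$. By Lemma 3.1, $G$ is bounded and cooperative, and satisfies $(H_\beta)$.

For $q=v_+,v_-,y$ we have $\operatorname{sign}(q)\,G_q\le-9K$ when $|q|\ge K$, and

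$$G_q=-10\big(q-\chi(q)\big)+H_q\qquad\text{when }\xi\ge4,\ |q|\le10K.\tag{6}$$

The point

$$x^*=\big(-3,\tfrac12,-\tfrac12,-\tfrac K{10},-\tfrac K{10},-\tfrac K{10}\big)$$

is a zero of $G$. Near it, $G$ is smooth and $DG$ is diagonal with negative diagonal entries.

For small $\varepsilon>0$ set $\rho(\xi)=\varepsilon/(1+e^\xi)$.

**Lemma 3.2.** There are a constant $C_0$ and a ball centered at $x^*$ with the following property. For every small $\varepsilon$ there is a real analytic field $F$, satisfying $(H_\beta)$, such that $\partial_jF_i>0$ everywhere for $i\ne j$,

$$G-C_0\rho(\xi)\mathbf 1\le F\le G-\rho(\xi)\mathbf 1,\tag{7}$$

and $\|DF-DG\|\le C_0\varepsilon$ on the ball.

The proof is in the appendix. For the rest of this section $F$ is such a field, and $C_0\varepsilon\le1$.

### 3.2 Global stability of the flow

**Proposition 3.3.** If $\varepsilon$ is small enough, $F$ has a globally asymptotically stable equilibrium. In particular $F$ is dissipative.

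**Proof.** Consider any solution of (2). Eventually $|v_\pm|\le K$ and $|y|\le K$. We first show that $u$ becomes negative.

Suppose instead that $u\ge0$ at all times. Since $\dot u\le f(u)-\rho(\xi)$, the function $u$ decreases strictly to $0$, and $\int^\infty\rho(\xi(t))\,dt<\infty$. As $\dot\xi$ is bounded, it follows that $\xi\to\infty$. For large $t$, therefore, (6) applies, $\frac d{dt}(1/u)\ge1$ and $\dot\xi\le1$. Thus

$$u\le\frac1{t-C},\qquad \xi\le t+C.$$

Since $H_{v_\pm}$ is nondecreasing in $u$ and $\xi$,

$$\dot v_\pm\le-10\big(v_\pm-\chi(v_\pm)\big)+\frac{\pm a(t)-2\chi(v_\pm)}t+\frac C{t^2}.$$

Whenever $v_\pm>\pm b(t)$ we have $v_\pm\ge\chi(v_\pm)$, so the right side is at most $(\pm a(t)-2v_\pm)/t+C/t^2$. By the definition of $a$, at such times

$$\frac d{dt}\big[t^2(v_\pm\mp b)\big]\le C.$$

Hence $v_\pm\le\pm b(t)+C/t$ for large $t$.

By (6), Lemma 3.1(i) and $|b|\le8$, we obtain, for large $t$ and whenever $y>0$,

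$$\dot y\le\big(b(t)+C/t\big)y+r(C/t).$$

Therefore $\frac d{dt}\big[t^{-C}e^{-\Lambda(t)}y^+\big]\le e^{3t}r(C/t)$ almost everywhere. The right side is integrable because $\beta<1$. So $y^+=O(t^Ce^{-t})$, and eventually $\lambda(y-1)=0$.

From then on $\dot z\le-g(t+C)$ whenever $z\ge0$. Since $\int^\infty g=\infty$, we have $z\le0$ for all large $t$. But then $\dot\xi\le-1$ whenever $\xi\ge1$, which contradicts $\xi\to\infty$.

So $u$ becomes negative, and $\dot u\le f(u)$ gives $u<-2$ for all large $t$. Then

$$\dot u=f(u)+O(\varepsilon),\qquad\dot\xi=1-2\lambda(\xi)+O(\varepsilon),$$

so $(u,\xi)$ ends up within $O(\varepsilon)$ of $(-3,1/2)$. After that, $\dot q=-10q-K+O(\varepsilon)$ for $q=v_+,v_-,y$, and finally $\dot z=-1+2\lambda(-z)+O(\varepsilon)$. Every solution thus ends up within $C\varepsilon$ of $x^*$, where $C$ depends neither on the solution nor on $\varepsilon$.

For small $\varepsilon$, the symmetric part of $DF$ is uniformly negative definite on a fixed Euclidean ball around $x^*$, and $\|F(x^*)\|\le C_0\varepsilon$. This ball is then positively invariant, and the flow is an exponential contraction on it. Its unique equilibrium attracts every solution. ∎

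### 3.3 Divergence of the algorithm

**Theorem 3.4.** For every $\beta\in(0,1)$ there is a bounded real analytic vector field $F$ on $\mathbb R^6$ such that:

- (i) $F$ satisfies $(H_\beta)$, and all off-diagonal entries of $DF$ are positive everywhere;
- (ii) $F$ has a globally asymptotically stable equilibrium;
- (iii) if the $U_n$ are independent standard Gaussian vectors, then for every $x_0\in\mathbb R^6$ the algorithm (1) satisfies $\mathbb P(\|x_n\|\to\infty)>0$.

**Proof.** Take $F$ as in Proposition 3.3. Only (iii) remains to be proved. Let $X=(u,\xi,z,v_+,v_-,y)$ be the path of Example 2.3. We write $y_n$ and $U_n^y$ for the last coordinates of $x_n$ and $U_n$.

Let $N$ be large, $t_0=\tau_N$ and $\delta=t_0^2e^{-t_0/3}$. Let $z_0\ge3$, to be chosen after $N$. We work on the intersection of $E_N$ with the event

$$\big\|x_N-\big(1/t_0,\,t_0,\,z_0,\,b(t_0),\,-b(t_0),\,0\big)\big\|\le N^{-1/3}.\tag{8}$$

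Constants below depend on neither $N$ nor $z_0$. Let $T\le\infty$ be the first time after $t_0$ at which $z=1$.

*Step 1: the clocks.* By (4) and (7),

$$\dot X=G(X)+O(e^{-t/3}+e^{-\xi})\qquad(t\ge t_0).$$

On $[t_0,T)$, as long as $|\xi-t|\le1$, $|1/u-t|\le1$ and $|v_\pm|\le10$, this gives

$$\dot\xi=1+O(e^{-t/3}),\qquad\frac d{dt}\frac1u=1+O(t^2e^{-t/3}).$$

Both $\xi$ and $1/u$ are therefore $t+O(\delta)$. By (6), $\dot v_\pm=(\pm a(t)-2v_\pm)/t+O(\delta/t^2)$, that is, $\frac d{dt}[t^2(v_\pm\mp b)]=O(\delta)$. For large $N$ the three provisional bounds are thus never reached, and on $[t_0,T)$

$$\xi=t+O(\delta),\qquad v_\pm=\pm b(t)+O(\delta/t),\qquad|y|\le K.\tag{9}$$

The last bound comes from the sign of $G_y$ on $\{|y|\ge K\}$.

We now apply (6), (7) and Lemma 3.1(ii) at $x_n$, with $e=C\delta/\tau_n\le1/\tau_n$. Both $r(e)$ and $\rho$ are $O(1/n)$ there. Also $-10(y-\chi(y))+b\chi(y)\ge by$ for $y\le10$. Hence

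$$F_y(x_n)\ge b(\tau_n)y_n-\frac{C\delta}{\tau_n}|y_n|-\frac Cn\qquad\text{if }t_0\le\tau_n<T\text{ and }y_n\le10.\tag{10}$$

*Step 2: the bursts.* Let $s_j=e^{2\pi j/5}$, and let $n_j$ be the least $n$ with $\tau_n\ge s_j$. Set

$$\Pi_n=\prod_{k=10}^{n-1}\Big(1+\frac{b(\tau_k)}{k+1}\Big).$$

Since $b$ is Lipschitz and $\sum k^{-2}<\infty$, we have $\log\Pi_n=\Lambda(\tau_n)+O(1)$. For $j$ with $n_j\ge N$, and $n_j\le n\le n_{j+1}$, let

$$V_n=\sum_{k=n_j+1}^n\frac{U_k^y}{k\Pi_k},\qquad\sigma_j^2=\sum_{k=n_j+1}^{n_{j+1}}\frac1{(k\Pi_k)^2},$$

$$A_j=\Big\{V_{n_{j+1}}\ge\sigma_j,\ \max_{n_j\le n\le n_{j+1}}|V_n|\le2\sigma_j\Big\}.$$

The events $A_j$ are independent. By Brownian scaling, each has probability at least $\mathbb P(B_1\ge1,\ \max_{[0,1]}|B|\le2)>0$.

At $s_j'=e^{\pi/5}s_j$ we have $\Lambda(s_j')=-3s_j'$. Keeping in $\sigma_j^2$ only the term with $\tau_k$ closest to $s_j'$ gives $\sigma_j\ge ce^{2s_j'}$. On the other hand $\Lambda(s_j)=-s_j$ for every $j$, and $s_{j+1}=e^{\pi/5}s_j'<1.9\,s_j'$. Consequently

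$$\sigma_j\Pi_{n_j}\to\infty,\qquad\sigma_j\Pi_{n_{j+1}}\to\infty.\tag{11}$$

We claim that, for large $N$, if $A_j$ occurs and $\tau_{n_{j+1}}<T$, then $y_n>10$ for some $n\in[n_j,n_{j+1}]$. Suppose not. Then (10) holds on the whole block, and $w_n=y_n/\Pi_n-V_n$ satisfies

$$w_{n+1}\ge w_n-\alpha_n\big(|w_n|+2\sigma_j\big)-\frac C{n(n+1)\Pi_{n+1}},\qquad\alpha_n=\frac{C\delta}{(n+1)\tau_n}.$$

Over the block, $\sum\alpha_n=O(\delta)\le1/10$. By the Cauchy–Schwarz inequality, the last terms sum to at most $C\sigma_jn_j^{-1/2}$. By (9) and (11), $w_{n_j}=o(\sigma_j)$. The discrete Gronwall lemma, applied to the negative part of $w_n$, gives

$$w^-_{n_{j+1}}\le e^{1/10}\big(\sigma_j/5+o(\sigma_j)\big)\le\sigma_j/2.$$

Thus $y_{n_{j+1}}\ge\sigma_j\Pi_{n_{j+1}}/2>10$ by (11). This contradiction proves the claim.

Since $\dot X$ is bounded, each such block contains a time interval of length $c_0>0$ on which $y\ge2$, and hence $\lambda(y-1)=1$.

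*Step 3: the reserve.* Let $\nu(t)$ be the number of $j$ such that $n_j\ge N$, $\tau_{n_{j+1}}<t$ and $A_j$ occurs. On $[t_0,T)$,

$$\dot z\ge\lambda(y-1)-g(t-1)-Ce^{-t/3},$$

and so

$$z(t)\ge z_0-C+c_0\nu(t)-\log\log t.\tag{12}$$

By the strong law of large numbers, $\liminf\nu(t)/\log t>0$ almost surely. Hence

$$\inf_{t\ge t_0}\big(c_0\nu(t)-\log\log t\big)$$

is almost surely finite. It is a function of $(U_k)_{k>N}$ alone.

Fix $N$ large, with $\mathbb P(E_N)\ge3/4$. Then choose $z_0$ so that, with probability at least $3/4$, the right side of (12) exceeds $2$ for all $t\ge t_0$. These two events occur together with probability at least $1/2$, independently of (8). The event (8) has positive probability, because the law of $x_N$ given $x_{N-1}$ is a nondegenerate Gaussian. When all three occur, $T=\infty$, and (9) gives $\|x_n\|\to\infty$. ∎

**Remark 3.5.** The proofs of Proposition 3.3 and Theorem 3.4(iii) use $Q$ only through (i) and (ii) of Lemma 3.1. These also hold for $Q=v_+y$. With that choice, $F=G-\rho\mathbf 1$ has bounded derivatives of all orders and still satisfies (ii) and (iii) of the theorem. It fails to be cooperative in just one entry of the Jacobian. So cooperativity cannot be dropped from the results of the next section.

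## 4 One-sided shadowing for cooperative dynamics

In this section $F$ is cooperative and satisfies $(H_{3d+6})$, and $X$ is an exponential pseudo solution. Replacing $X$ by $p+\int_0^tF(X(s))\,ds$ changes it by $O(e^{-ct})$. We may therefore assume that $X$ is $C^1$ and that $\dot X-F(X)=O(e^{-ct})$.

Set $\eta(t)=\exp(-t^{9/10})$. For every $\theta>0$,

$$\varpi\big(\eta(t)^\theta\big)=O(t^{-2d-5}).\tag{13}$$

We shall build a subsolution of (2) lying above $X-\eta\mathbf 1$. The upper envelope of the time shifts of $X$ is almost a subsolution, and it has slack in every coordinate that moves. Where a coordinate has almost no slack, the corresponding row of the Jacobian is almost constant. This excludes the passage from contraction to expansion used in section 3.

### 4.1 The envelope of the time shifts

The first lemma is a variant of Glaeser's inequality for nonnegative functions [8].

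**Lemma 4.1.** If $x\le x'$ and $r>0$, then

$$|DF_i(x')-DF_i(x)|\le D_i(x,x')/r+2\varpi(r).$$

**Proof.** For $\|e\|\le r$, (3) gives

$$0\le D_i(x+e,x'+e)\le D_i(x,x')+\big(DF_i(x')-DF_i(x)\big)e+2r\varpi(r).$$

Minimize over $e$. ∎

For $h\in[1/2,2]$ and $t\ge3$, define the envelope and its slack by

$$Z^h(t)=\max_{|s|\le h+1/t}X(t+s),\qquad S^h(t)=F(Z^h(t))-\dot Z^h(t).$$

The path $Z^h$ is locally Lipschitz, so $S^h$ is defined almost everywhere and is locally bounded.

**Lemma 4.2.** For almost every large $t$, with a threshold independent of $h$,

$$S_i^h(t)\ge\frac{|\dot Z_i^h(t)|}{2t^2}-\eta(t)^3,\qquad i=1,\dots,d.$$

**Proof.** Let $Z_i^h$ be differentiable at $t$, and let the maximum defining it be attained at the time $t'=t+\theta(h+1/t)$, with $|\theta|\le1$. The function $s\mapsto X_i(s+\theta(h+1/s))$ touches $Z_i^h$ from below at $t$. Hence

$$\dot Z_i^h(t)=(1-\theta t^{-2})\dot X_i(t').$$

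Maximality gives $\dot X_i(t')\ge0$ if $\theta=1$, $\dot X_i(t')\le0$ if $\theta=-1$, and $\dot X_i(t')=0$ otherwise. In all cases

$$\dot Z_i^h(t)=\dot X_i(t')-t^{-2}|\dot X_i(t')|,\qquad|\dot Z_i^h(t)|\le2|\dot X_i(t')|.$$

Finally $X(t')\le Z^h(t)$, with equality in coordinate $i$. So (3) gives $\dot X_i(t')\le F_i(Z^h(t))+\eta(t)^3$ for large $t$. ∎

**Proposition 4.3.** There are $h\in[1,2]$ and $C>0$ such that the following holds for every large integer $j$, every $i$ and every $t_1\in[j+3,2j]$. If

$$\int_{j-3}^{t_1}(S_i^h)^+\,dt\le\eta(j),$$

then there is a row vector $R_i$ with $|R_i|\le L$ and

$$\int_j^{t_1}\big|DF_i(Z^h(t))-R_i\big|\,dt\le Cj^{-d}.$$

The proof is in the appendix.

### 4.2 The shadowing theorem

**Lemma 4.4.** Let $B$ be a $d\times d$ matrix, $W\ge1$, and $\psi:[-W,W]\to\mathbb R^d$ absolutely continuous. Then

$$|\psi(0)|\le CW^{d-1}\Big(|\psi(-W)|+|\psi(W)|+\int_{-W}^W|\dot\psi-B\psi|\Big),$$

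where $C$ depends only on $d$ and on an upper bound for $\|B\|$.

**Proof.** Call the expression in brackets $E$. After a unitary change of basis in $\mathbb C^d$, $B$ is upper triangular. Integrate the $k$-th equation forward from $-W$ if $\operatorname{Re}B_{kk}\le0$, and backward from $W$ otherwise. This gives

$$\sup|\psi_k|\le CE+CW\sum_{l>k}\sup|\psi_l|.$$

Conclude by descending induction on $k$. ∎

**Theorem 4.5.** Let $F$ be a cooperative vector field on $\mathbb R^d$ satisfying $(H_{3d+6})$, and let $X$ be an exponential pseudo solution. Then there are $x^-,x^+\in\mathbb R^d$ such that, as $t\to\infty$,

$$\Phi_t(x^-)-o(1)\mathbf 1\le X(t)\le\Phi_t(x^+)+o(1)\mathbf 1.$$

**Proof.** It suffices to prove the upper bound, since the lower one follows by considering $-X$ and $x\mapsto-F(-x)$. Take $h$ from Proposition 4.3, and write $Z=Z^h$ and $S=S^h$. Let $t_0$ be large.

*Step 1: correcting the envelope.* Let $w$ solve, with $w(t_0)=\eta(t_0)\mathbf 1$,

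$$\dot w_i=F_i(Z+w)-F_i(Z)-S_i^-+\kappa_i(\eta-w_i),\tag{14}$$

where

$$\kappa_i=\frac{S_i^+}{2\eta}+(8L+4)\Big(\frac{w_i}\eta-1\Big)^+.$$

The right side of (14) is measurable and locally bounded in $t$, and locally Lipschitz in $w$. So the solution exists as long as it stays bounded. Let $T$ be the first time at which some $w_i$ leaves the interval $(-\eta,2\eta)$.

Before $T$ we have $\kappa_i(\eta-w_i)\le S_i^+$. Thus $Y=Z+w$ satisfies

$$\dot Y\le F(Y),\qquad Y\ge X-\eta\mathbf 1.$$

If $T=\infty$, the comparison principle completes the proof. We assume $T<\infty$ and derive a contradiction for large $t_0$.

If $t<T$ and $w_i\ge3\eta/2$, then

$$\dot w_i\le2L\eta-(2L+1)\eta=-\eta\le2\dot\eta.$$

So the level $2\eta$ is never reached, and $w_k(T)=-\eta(T)$ for some $k$.

*Step 2: the adjoint equation.* Let $A(t)=\int_0^1DF(Z+\theta w)\,d\theta$. Let $\varphi$ solve

$$\dot\varphi=-(A-\operatorname{diag}\kappa)^{\mathsf T}\varphi$$

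on $[t_0,T]$, with $\varphi(T)$ a positive multiple of the $k$-th basis vector. The off-diagonal entries of $A$ are nonnegative, so $\varphi\ge0$. Moreover, for $s\le t$,

$$|\varphi(s)|\le e^{L(t-s)}|\varphi(t)|,\qquad\varphi_i(s)\ge e^{-L(t-s)}\varphi_i(t)-\int_s^t\kappa_i\varphi_i.\tag{15}$$

Let $t_*$ maximize $\eta^2|\varphi|$ on $[t_0,T]$. Normalize $\varphi$ by $|\varphi(t_*)|=1$, and put

$$\delta=\eta(t_*),\qquad W=t_*^{3/5}.$$

By (14), $\frac d{dt}\langle\varphi,w\rangle=\langle\varphi,\eta\kappa-S^-\rangle$. We integrate, and use Lemma 4.2 together with $\int_{t_0}^\infty\eta\le1$. This gives

$$\eta(t_0)|\varphi(t_0)|+\eta(T)|\varphi(T)|+\int_{t_0}^T\eta\,\langle\varphi,\kappa\rangle=\int_{t_0}^T\langle\varphi,S^-\rangle\le\delta^2.\tag{16}$$

Below, $o(1)$ refers to the limit $t_*\to\infty$; recall that $t_*\ge t_0$. We have $e^{CW}=\delta^{-o(1)}$, and $\eta=\delta^{1+o(1)}$ on $J=[t_*-2W,t_*+2W]$. By (16),

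$$\int_{J\cap[t_0,T]}\langle\varphi,\kappa\rangle\le\delta^{1-o(1)}.\tag{17}$$

Then (15) shows that $|\varphi|\ge\delta^{o(1)}$ on $J\cap[t_0,T]$. In view of the first two terms of (16), neither $t_0$ nor $T$ lies in $J$. Hence $J\subset[t_0,T]$.

*Step 3: freezing the coefficients.* Fix $i$. If $\varphi_i<\delta^{1/2}$ throughout $[t_*-W,t_*+W]$, set $R_i=0$. Otherwise let $t^{(i)}$ be the last time in this interval at which $\varphi_i\ge\delta^{1/2}$.

By (15) and (17), $\varphi_i\ge\delta^{1/2+o(1)}$ on $[t_*-2W,t^{(i)}]$. Since $S_i^+\le2\eta\kappa_i$, (16) gives

$$\int_{t_*-2W}^{t^{(i)}}S_i^+\le\delta^{3/2-o(1)}\le\delta.$$

Proposition 4.3 therefore applies with $j=\lfloor t_*-W\rfloor-3$ and $t_1=t^{(i)}$. It provides a row $R_i$. Because $\|A-DF(Z)\|\le\varpi(2\eta)$, (13) shows that the $i$-th row of $A$ satisfies

$$\int_{t_*-W}^{t^{(i)}}|A_i-R_i|\le Ct_*^{-d}.\tag{18}$$

*Step 4: the contradiction.* Let $R$ be the matrix with rows $R_i$. Put

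$$\mu=\tfrac95t_*^{-1/10},\qquad B=-R^{\mathsf T}-\mu I,\qquad\psi(s)=e^{-\mu s}\varphi(t_*+s)\quad(|s|\le W).$$

By the choice of $t_*$ and the strict concavity of $t^{9/10}$,

$$|\psi(s)|\le\exp\big(2(t_*+s)^{9/10}-2t_*^{9/10}-\mu s\big)\le\exp\big(-cs^2t_*^{-11/10}\big).$$

In particular $|\psi|\le1$ and $|\psi(\pm W)|\le\exp(-ct_*^{1/10})$. Next,

$$|\dot\psi-B\psi|\le\sum_i\psi_i\big(|A_i-R_i|+\kappa_i\big).$$

We integrate over $[-W,W]$. The terms $\psi_i\kappa_i$ contribute at most $\delta^{1-o(1)}$, by (17). The term $\psi_i|A_i-R_i|$ contributes at most $\delta^{1/2-o(1)}$ over the times where $\varphi_i<\delta^{1/2}$. Over the remaining times it contributes at most $Ct_*^{-d}$, by (18). Lemma 4.4 now yields

$$1=|\psi(0)|\le CW^{d-1}t_*^{-d}.$$

This is impossible when $t_0$ is large. ∎

### 4.3 Application to stochastic approximation

**Corollary 4.6.** Let $F$ be a cooperative and dissipative vector field on $\mathbb R^d$ satisfying $(H_{3d+6})$. The last condition holds, for instance, when $DF$ is bounded and uniformly Hölder continuous.

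- (i) The diffusion of Example 2.2 is almost surely bounded.
- (ii) Under Hypothesis 1.1 and the growth condition (5), the algorithm (1) is almost surely bounded.

If $F$ has a globally asymptotically stable equilibrium, then in both cases the process converges to it almost surely.

**Proof.** Apply Theorem 4.5 to the paths of Examples 2.2 and 2.3. The two enclosing forward orbits are bounded by dissipativity. In the globally stable case they have the same limit. ∎

## 5 Appendix

### 5.1 Proof of Lemma 3.2

Let $L_G$ be the Lipschitz constant of $G$, and let $\zeta$ be a smooth probability density supported in the unit ball. Set

$$P(x)=\varepsilon\prod_{j=1}^6(1+e^{x_j})^{-1},$$

where the product runs over the six coordinates of $x$. Then $0<P\le\rho(\xi)$, and all first partial derivatives of $P$ are negative. Define

$$\tilde F(x)=\int G\big(x-\rho(\xi)e\big)\,\zeta(e)\,de-\big((L_G+2)\rho(\xi)+P(x)\big)\mathbf 1.$$

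A change of variables in the integral shows that $\tilde F$ is $C^\infty$. Also

$$G-(2L_G+3)\rho\,\mathbf 1\le\tilde F\le G-2\rho\,\mathbf 1.$$

The Jacobian of the integral is

$$\int DG(x-\rho e)\,\big(I-e\,\nabla\rho^{\mathsf T}\big)\,\zeta(e)\,de.$$

The first and second derivatives of $\rho$ and $P$ are $O(\varepsilon)$. Hence $\tilde F$ satisfies $(H_\beta)$, and $D\tilde F-DG=O(\varepsilon)$ on a fixed ball around $x^*$, where $G$ is smooth.

The term containing $\nabla\rho$ affects only the column of $\xi$, and changes its entries by at most $L_G|\rho'|$. This is outweighed by the contribution $(L_G+2)|\rho'|$ of $-(L_G+2)\rho$. The term $-P$ then makes every off-diagonal entry of $D\tilde F$ positive.

We use Whitney's approximation theorem [17] in the following form. Given a $C^2$ map $\tilde F$ on $\mathbb R^6$ and a continuous function $\omega>0$, there is a real analytic $F$ such that $F-\tilde F$ and its partial derivatives of order at most two are smaller than $\omega(x)$ in norm at every $x$.

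Take $\omega(x)$ smaller than $\rho(\xi)$ and than every off-diagonal entry of $D\tilde F(x)$. Then $D(F-\tilde F)$ is Lipschitz and $O(\varepsilon)$, and $F$ has all the required properties. ∎

### 5.2 Proof of Proposition 4.3

*Choice of $h$.* For integers $j\ge6$ set

$$\epsilon_j=j^{-d-3},\qquad m_{ij}=\max_{[j-3,\,j+3]}X_i,$$

$$T_{ij}(h)=\min\Big(2j,\ \inf\big\{t\ge j:Z_i^h(t)<m_{ij}-\sqrt{\eta(j)}\big\}\Big).$$

The function $T_{ij}$ is nondecreasing and takes values in $[j,2j]$. Hence

$$\int_1^2\big(T_{ij}(h)-T_{ij}(h-\epsilon_j)\big)\,dh\le j\epsilon_j.$$

By Markov's inequality and the Borel–Cantelli lemma, almost every $h\in[1,2]$ satisfies

$$T_{ij}(h)-T_{ij}(h-\epsilon_j)\le j^3\epsilon_j=j^{-d}\qquad\text{for all }i\text{ and all large }j.\tag{19}$$

Fix such an $h$. Let $i,j,t_1$ be as in the statement, and write

$$\delta=\eta(j),\quad\epsilon=\epsilon_j,\quad Z=Z^h,\quad\tilde Z=Z^{h-\epsilon},\quad t_2=t_1-j^{-d}.$$

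*Both envelopes are almost constant in coordinate $i$.* For large $j$ we have $\int_{j-3}^{2j}\eta^3\le\delta$. By Lemma 4.2, the variation of $Z_i$ on $[j-3,t_1]$ is then at most $16j^2\delta<\sqrt\delta$. Since

$$Z_i(j)\le m_{ij}\le\max_{[j-3,\,j+3]}Z_i,$$

we get $|Z_i-m_{ij}|<\sqrt\delta$ on $[j-3,t_1]$. In particular $T_{ij}(h)\ge t_1$. By (19), $T_{ij}(h-\epsilon)\ge t_2$, and so

$$m_{ij}-\sqrt\delta\le\tilde Z_i\le Z_i\le m_{ij}+\sqrt\delta\qquad\text{on }[j,t_2].\tag{20}$$

*Short time shifts.* Let $0\le s\le\epsilon/2$. The time window defining $\tilde Z(t)$ is contained in the one defining $Z(t+s)$, so $\tilde Z(t)\le Z(t+s)$. By (20) and the assumption on the slack,

$$\int_j^{t_2-s}F_i(Z(t+s))\,dt\le2\sqrt\delta+\delta.$$

By (20) and Lemma 4.2 applied to $\tilde Z$,

$$\int_j^{t_2-s}F_i(\tilde Z(t))\,dt\ge-2\sqrt\delta-\delta.$$

Using (20) once more, we obtain

$$\int_j^{t_2-s}D_i\big(\tilde Z(t),Z(t+s)\big)\,dt\le Cj\sqrt\delta.$$

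Let $\Gamma(t)=DF_i(Z(t))$. Lemma 4.1 with $r=\delta^{1/4}$, together with (13), gives

$$\int_j^{t_2-s}\big|\Gamma(t+s)-DF_i(\tilde Z(t))\big|\,dt\le Cj\big(\delta^{1/4}+\varpi(\delta^{1/4})\big)\le Cj^{-2d-4}.$$

Comparing with the case $s=0$,

$$\int_j^{t_2-s}|\Gamma(t+s)-\Gamma(t)|\,dt\le Cj^{-2d-4}.$$

*Long time shifts.* Any $s\in[0,t_2-j]$ is a sum of at most $3j/\epsilon=3j^{d+4}$ equal shifts, each at most $\epsilon/2$. By the triangle inequality,

$$\int_j^{t_2-s}|\Gamma(t+s)-\Gamma(t)|\,dt\le Cj^{-d}.$$

Integrating over $s$ gives

$$\int_j^{t_2}\!\!\int_j^{t_2}|\Gamma(t)-\Gamma(t')|\,dt\,dt'\le C(t_2-j)\,j^{-d}.$$

So for some $t'\in[j,t_2]$, the row $R_i=\Gamma(t')$ satisfies $\int_j^{t_2}|\Gamma-R_i|\le Cj^{-d}$. The remaining interval $[t_2,t_1]$ contributes at most $2Lj^{-d}$. ∎
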